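# Complexity of Approximate State Disambiguation: A Tight Threshold under Polynomial-Time Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with little time must choose which queries to ask in order to learn the state of the world. Conitzer and Sandholm showed that making this choice optimally is PSPACE-hard. We determine how many extra queries it takes to remove this hardness when the agent must always identify the state. With $r$ states, a greedy policy is known to need at most about $\ln r$ times the optimal number of queries. We show that approximating the optimum within $(1-\epsilon)\ln r$ is PSPACE-hard for every $\epsilon>0$. We also show that a factor of $\Omega(\log r)$ is PSPACE-hard even when every query has only two answers. Both reductions are deterministic and run in polynomial time, and both produce explicit instances with unit-cost queries, a uniform prior, and constant utilities.

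## 1 Introduction

An agent that cannot afford every available test has to reason about which tests to run. This metareasoning has a computational cost of its own. Conitzer and Sandholm [5] studied that cost in three settings. Their main result is that STATE-DISAMBIGUATION, in which the agent adaptively asks a limited number of queries to learn the state of the world, is PSPACE-hard. PSPACE-completeness was later shown for the related class of purely epistemic Markov decision processes [21].

These results concern exact optimization. If the agent must always identify one of $r$ states, a greedy policy comes within a factor of about $\ln r$ of the optimal number of queries [13, 15]. Improving on this factor is NP-hard, by the sequence of results on set cover [10, 17–19] that Dinur and Steurer [8] completed with a polynomial-time reduction. This leaves open whether a few extra queries bring the problem down from PSPACE to the reach of a satisfiability solver. Probabilistically checkable debates [4, 9] give PSPACE-hardness of approximation for games with a prescribed order of moves. Our agent, however, can ask queries in any order and can spend its extra queries on several lines of play.

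We show that the problem stays PSPACE-hard all the way up to the greedy factor. Section 2 gives the definitions and recalls the greedy bound. Section 3 encodes a quantified formula in a system of local tests. Section 4 uses this system to prove PSPACE-hardness for a factor of $\Omega(\log r)$ with two-answer queries (Theorem 2), and for a factor of $(1-\epsilon)\ln r$ in general (Theorem 3). For comparison, the reduction in [5] uses four-answer queries and allows no extra queries. The constant in Theorem 3 is optimal unless PSPACE = coNP.

## 2 Disambiguating state with extra queries

In this section we define the approximation problem and relate it to a covering game.

### 2.1 Motivating example

A rover has six parts, at most one of which is faulty. Scan $A$ inspects parts 1, 2, 3; scan $B$ inspects 4, 5, 6; and scan $C$ inspects 1, 2, 4, 5. A scan names the faulty part if it inspects it. Scans $A$ and $B$ always settle the matter. A greedy rover starts with $C$, which rules out the most states, and may then need both other scans.

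Here the state determines every answer, so a policy is a small tree, and a satisfiability solver can search for the best one. Now suppose that a scan inspects one of several groups of parts, and that the rover learns which group only afterwards. A policy can then be exponentially large. We ask whether a solver can still guarantee a better ratio than the greedy policy does.

### 2.2 Definitions and results

**Definition 1 (STATE-DISAMBIGUATION [5])** *An instance has a set $\Theta$ of $r$ states, a prior, a nonnegative utility for identifying each state with certainty, and a set of queries. A query is a list of subsets of $\Theta$, its answers, whose union is $\Theta$. Asking it returns a uniformly random answer that contains the true state, independently of earlier draws. The question is whether some policy with at most $N$ queries has expected utility at least $G$.*

We need only a uniform prior, unit utilities, and $G=1$. The policy must then identify the state on every possible sequence of answers. Let OPT be the least $N$ for which this can be done. It does not matter whether queries may be repeated, because a repeated query may return the same answer. Depth-first search therefore computes OPT in polynomial space.

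**Definition 2 ($\gamma$-GAP-DISAMBIGUATION)** *Given such an instance and an integer $N$, distinguish $\mathrm{OPT}\le N$ from $\mathrm{OPT}>\gamma N$.*

The greedy policy asks the query whose worst answer rules out the most remaining states. Its guarantee is known [13, 15]. We include the argument to show where PSPACE-hardness must end.

**Theorem 1** *The greedy policy asks at most $\lceil \mathrm{OPT}\cdot\ln r\rceil$ queries, and $(1+\ln r)$-GAP-DISAMBIGUATION is in coNP.*

**Proof:** Consider the following coNP condition: for every $S\subseteq\Theta$ with $|S|\ge2$, there is a query all of whose answers rule out at least $(|S|-1)/N$ states of $S$. If it fails for $S$, then nature can keep two states of $S$ consistent through any $N$ queries, so $\mathrm{OPT}>N$. If it holds, then $t$ greedy queries leave at most $1+(r-1)e^{-t/N}$ states, so $\lceil N\ln r\rceil$ queries suffice. ∎

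Our reductions go through the following game.

**Definition 3 (COVER-GAME)** *There is a ground set $\Omega$ and a set of moves, each a nonempty list of subsets of $\Omega$. In each turn the player makes a move, and obtains the set that an opponent selects from it. The value is the least number of turns in which the player can force the obtained sets to cover $\Omega$.*

**Lemma 1** *A cover game of value $v$ can be converted in polynomial time to an instance with $r=|\Omega|+1$ and $\mathrm{OPT}=v$. If each move has at most two sets, it can also be converted to an instance with the same $r$, two-answer queries, and $v\le\mathrm{OPT}\le2v+\lceil\log_2r\rceil$.*

**Proof:** Let $\Theta=\Omega\cup\{\theta^*\}$. A move $(X_a)_a$ becomes a query with answers $\Theta-X_a$ for each $a$, and $\{\theta\}$ for each $\theta\in\bigcap_aX_a$. An agent following the player's strategy either receives a singleton or rules out all of $\Omega$.

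For the second conversion, write a move as $(X_0,X_1)$, possibly with $X_0=X_1$, and let $X=X_0\cap X_1$. Number the states in binary. Introduce the queries $(\Theta-(X_0-X),\Theta-(X_1-X))$ and $(X,\Theta-X)$. For each $j$, also introduce the query asking whether the state lies in $X$ and has $j$th bit 1. The agent simulates a move by the first two queries. If it ever receives the answer $X$, it finishes with the bit queries.

For both lower bounds, let the true state be $\theta^*$. Whichever set the opponent selects from a move, each query derived from that move has a possible answer that rules out only elements of this set. So a policy yields a strategy with no more turns. ∎

## 3 Encoding a quantified formula in local tests

In this section we build the components that the two reductions share.

### 3.1 Definitions

We reduce from the following PSPACE-complete problem.

**Definition 4 (QBF)** *Decide the truth of $\Phi=\forall y_1\exists x_1\cdots\forall y_n\exists x_n\,\varphi$, where $\varphi$ is a Boolean formula of size at most $n$.*

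By padding, $n$ is sufficiently large relative to all constants. Throughout,
$$\lambda=\lceil\log_2n\rceil,\qquad\alpha=\lambda^{-1/5}.$$
We use three published results.

**Fact 1 (expanders [14])** *For all $\ell$, $k\le2^\ell$ and $\eta>0$, there is a map $\Gamma:\{0,1\}^\ell\times[D]\to[M]$, computable in time polynomial in $\ell$ and $1/\eta$, such that $|\Gamma(X\times[D])|\ge(1-\eta)D|X|$ whenever $|X|\le k$. Here $D=O((\ell\log k/\eta)^2)$ is a power of two, and $M\le D^2k^2$.*

**Fact 2 (assignment testers [6]; see also [2, 12])** *There is a constant $\gamma_0>0$ with the following property. A nondeterministic circuit defining a set $\mathcal C$ of strings can be converted in polynomial time to a 3CNF formula on the input variables and auxiliary variables. Every string in $\mathcal C$ extends to a satisfying assignment. An assignment whose input part has relative distance at least $\mu$ from every string in $\mathcal C$ violates at least a fraction $\gamma_0\mu$ of the clauses.*¹

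**Fact 3 (line-point test [16, Theorem 1.5], improving [1])** *There is a constant $\gamma_1>0$ with the following property. Let $\mu>\mu_0>(d/q)^{\gamma_1}$ and $f:\mathbb F_q^m\to\mathbb F_q$. Suppose that on a random line, the best univariate polynomial of degree at most $d$ agrees with $f$ on an expected fraction at least $\mu$ of the points. Then some polynomial of total degree at most $d$ agrees with $f$ on a fraction at least $\mu-\mu_0$ of $\mathbb F_q^m$.*

We also use two elementary tools. First, a set whose size is a power of two and at least $k$ can be identified with a field. A *bundle* of length $k$ is a sequence $(x+ey)_e$, where $e$ ranges over $k$ fixed field elements. For random $x,y$, its terms are uniform and pairwise independent. By Chebyshev's inequality, it misses a subset of density $\mu$ with probability at most $1/(k\mu)$.

Second, there are at most $3/\mu$ sets in a family whose members have density at least $\mu$ and whose pairwise intersections have density at most $\mu^2/9$. Otherwise, $\lceil2/\mu\rceil$ of them would have a union of density at least $3/2$. We call this the *Johnson bound*.

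---
¹ The usual statement is for deterministic circuits. To obtain this version, treat the witness as input, repeat the original input until it makes up half of the total, and have the circuit check that the copies are equal. Then identify the copies in the resulting formula.

---

### 3.2 Results

We first turn $\Phi$ into a dialogue that stays sound even if nearly all replies are forged. The growing list of plays resembles constructions in interactive coding [3], which Drucker applied to debates [9]. The closure argument is in the style of [11].

**Lemma 2** *Given $\Phi$ and a budget $B\le n^{O(1)}$, we can construct in polynomial time:*

- *a set $\mathcal P$ of prompts, each of $O(\log n)$ bits, and a set $\mathcal R$ of at most $\sqrt\lambda$ replies;*
- *an array $I=[T]\times[C]$ of positions, where $T$ and $C\ge\lambda^4$ are powers of two;*
- *a nondeterministic circuit defining the valid transcripts $\tau\in(\mathcal P\times\mathcal R)^I$.*

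*The circuit has size at most $n^{c_0}$, where $c_0$ does not depend on $B$. Moreover:*

*(a) If $\Phi$ is true, one prompt can be chosen for each row, as a function of the earlier rows, so that the transcript is valid whichever $C$ replies are entered in each row.*

*(b) If $\Phi$ is false, there is an online rule that assigns replies $a(p)$ to up to $B$ presented prompts, so that in the end every valid transcript has at most $4\alpha|I|$ genuine entries. An entry is genuine if it equals $(p,a(p))$ for a presented $p$.*

**Proof:** Let $\mathcal R$ be a field of characteristic 2 with $9\alpha^{-2}\le|\mathcal R|<18\alpha^{-2}$. A *play* assigns values to $y_1,x_1,\ldots,y_i,x_i$ for some $i\ge0$, and is *complete* if $i=n$. A *record* is a list of at most $n^3$ plays, written with $n^5$ bits. A *message* is a pair $(s,y)\in[n^3]\times\{0,1\}$. Identify the messages with distinct vectors of $\mathcal R^e$, where $|\mathcal R|^e\le n^4$.

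Take $\Gamma$ from Fact 1 with $\ell=n^5$, $k=2\lambda B$ and $\eta=\alpha/2$, so that $D\le n^{11}$. Call its values *cells*. A prompt is a cell together with a vector $z\in\mathcal R^e$.

Let $C$ be the least power of two that is at least $\lambda^4$. The rows are grouped into rounds, whose number is a power of two in $[n^2,2n^2)$. Each round has one row for every $(j,z)\in[D]\times\mathcal R^e$. A message $\mu$ is *popular* in a round if at least a fraction $\alpha$ of the round's entries have reply $\langle\mu,z\rangle$. By the Johnson bound, at most $3/\alpha$ messages are popular.

A transcript is valid if it can be generated as follows. Start with the record containing only the empty play. In a round that starts with record $H$, all entries in row $(j,z)$ have prompt $(\Gamma(H,j),z)$. After the round, go through the popular messages $(s,y)$ in a fixed order. If $H$ has an incomplete $s$th play, append a copy of it extended by $y$ and some bit $x$. At the end, all complete plays must satisfy $\varphi$. Records never exceed $n^3$ plays, and validity has a circuit of the claimed size. Choosing the bits $x$ by a winning strategy proves (a).

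Now suppose $\Phi$ is false. Call a play *lost* if the formula remaining after it is false. Let $\mu(H)$ name a longest lost play of $H$, together with a bit $y$ for which both extensions are lost. If this is impossible, $\mu(H)$ is arbitrary. We will assign messages to cells online, and reply $\langle\mu,z\rangle$ to a prompt whose cell holds $\mu$. We maintain the following invariant:

$$\text{for every }H,\text{ at most }2\alpha D\text{ indices }j\text{ have }\Gamma(H,j)\text{ holding a message other than }\mu(H).\tag{1}$$

A cell is *touched* if it has been presented or is a cell $\Gamma(H,j)$ of a flagged record $H$. After each presentation, repeatedly flag any unflagged record that has at least $\alpha D$ indices leading to touched cells. If $f$ records are flagged, at most $B+(1-\alpha)Df$ cells are touched. By expansion, at least $(1-\alpha/2)Df$ are touched as long as $f\le k$. This gives $f\le2B/\alpha<k$, so $f$ never reaches $k$.

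Let $X$ be the set of newly flagged records. By expansion, in each nonempty $X'\subseteq X$, at least $(1-\alpha)D|X'|$ pairs of $X'\times[D]$ share their cell with no other such pair. So some record of $X'$ has at least $(1-\alpha)D$ private cells. Removing such records one at a time gives the records of $X$ disjoint sets of private cells. Assign $\mu(H)$ to the unassigned private cells of each $H\in X$, and arbitrary messages to the other newly touched cells.

A newly flagged record had fewer than $\alpha D$ indices leading to previously assigned cells, so it satisfies (1). Its cells never change afterwards. Unflagged records satisfy (1) by definition.

Finally, consider a valid transcript. A round that starts with $H$ and makes $\mu(H)$ popular lengthens the longest lost play. No lost play becomes complete, so there are fewer than $n$ such rounds. In every other round, (1) shows that at most a fraction $3\alpha$ of the entries are genuine. The overall fraction is at most $3\alpha+1/n\le4\alpha$. ∎

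We next make valid transcripts locally decodable. The following lemma is the standard Reed–Muller decoder (compare [7, 19]). We prove it because we need the uniformity and mixing properties in (a).

**Lemma 3** *There is a constant $c\ge1$ with the following property. Let a nondeterministic circuit of size $s$ define $\mathcal C\subseteq(\{0,1\}^\ell)^J$. Let $|J|$ and $h\ge\max(\ell,\log_2s,c)$ be powers of two. In time $(sh)^c$ we can construct:*

- *sets of windows $u$, points $x$ and offsets $\nu$, and a field $F$, all with sizes that are powers of two. The field and the offsets depend only on $h$, and have sizes between $h$ and $h^c$;*
- *an index $j(u)\in J$ and points $x(u,\nu)$ for each window;*
- *for each window, a nondeterministic circuit of size at most $h^c$ defining its views. A view is a pair $(\psi,y)$, where $\psi$ maps offsets to $F$ and $y\in\{0,1\}^\ell$.*

*Let $u$ and $\nu$ be uniform, and call a map from points to $F$ a table. Then:*

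*(a) The pair $(j(u),x(u,\nu))$ is uniform. Every real function $G(u)$ of mean zero satisfies $\mathbb E\big[\mathbb E[G\mid x(u,\nu)]^2\big]\le\mathbb E[G^2]/h$.*

*(b) For each $\mathbf y\in\mathcal C$ there is a table $f$ such that $(f(x(u,\cdot)),\mathbf y_{j(u)})$ is a view of $u$ for all $u$.*

*(c) For each table $f$ and $\delta\in[1/h,1]$ there is a list of at most $48/\delta$ words of $\mathcal C$ such that, however views $(\psi_u,y_u)$ are chosen for some or all windows,*
$$\Pr\big[\psi_u(\nu)=f(x(u,\nu))\text{ and }y_u\ne\mathbf y_{j(u)}\text{ for all listed }\mathbf y\big]\le\delta.$$

**Proof:** Let $\eta=h^{-4}$ and $k_0=\lceil2\ell/(\gamma_0\eta^2)\rceil$. Apply Fact 2. Duplicate clauses as evenly as possible until their number is a power of two and at least $k_0$; this at most halves $\gamma_0$.

Choose $j\in J$ and a bundle of $k_0$ clauses at random. If an assignment agrees with a word of $\mathcal C$ on all but a fraction $\eta$ of the blocks, associate one such word with it. Any other assignment violates a fraction at least $\gamma_0\eta/(2\ell)$ of the clauses. In either case, the probability that the assignment satisfies the bundle without agreeing with an associated word on block $j$ is at most $\eta$.

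Let $|F|=q=h^{c_1}$ for a large constant $c_1$. Place the variables in a grid $F_0^m$, where $F_0\subseteq F$ has size $h$ and $m\ge2$ is as small as possible. Then $m=O(h)$ and $q^m\le(sh)^{O(1)}$. The points are $F^m$. Let $d=mh$ and $k=\ell+3k_0$. Fix distinct $t_1,\ldots,t_k\in F$, and let $Z(t)=\prod_i(t-t_i)$.

A window consists of $j$, a bundle, and $\mathbf a,\mathbf b\in F^m$. Let $\kappa$ be the curve of degree less than $k$ that passes, at $t_1,\ldots,t_k$, through the variables of block $j$ and of the bundle. Define
$$x(u,(t,z))=\kappa(t)+Z(t)\mathbf a+z\mathbf b.$$
The offsets are the pairs $(t,z)$ with $z\in F$ and $t$ in a fixed half of $F$ that avoids the $t_i$. A view comes from a polynomial $Q(t,z)$ of total degree at most $kd$ and degree at most $d$ in $z$. The values $Q(t_i,0)$ must be bits that satisfy the bundle and spell $y$ on block $j$, and $\psi$ is the restriction of $Q$ to the offsets. Interpolating a satisfying assignment on the grid proves (b).

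The uniformity in (a) holds because $Z(t)\ne0$. For offsets $(t,z)$ and $(t',z')$, the two points are independent unless $Z(t)z'=Z(t')z$, which has probability $1/q$. So averaging a mean-zero function of the points over a window shrinks its mean square by a factor of at least $q$. Taking adjoints gives (a).

For (c), let $\zeta=\delta/16$. List the polynomials of degree at most $d$ that agree with $f$ on at least a fraction $\zeta$ of the points. By the Johnson bound there are at most $48/\delta$. Call a point *explained* if a listed polynomial agrees with $f$ there.

We claim that univariate polynomials of degree at most $d$, one for each line, agree with $f$ at a random point of a random line, with that point unexplained, with probability less than $3\zeta$. Suppose not, and replace $f$ at the explained points by independent random values. A fixed polynomial matches $\zeta q^m$ of these values with probability at most $(e/(\zeta q))^{\zeta q^m}$. There are at most $q^{(d+1)^m}$ polynomials, so for large $c_1$ there is a replacement for which none does. Fact 3 gives a polynomial that agrees with the new table on a fraction $2\zeta$ of the points. It therefore agrees with $f$ on more than $\zeta q^m$ unexplained points. But then it is listed, a contradiction.

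For fixed $t$, the points $x(u,(t,\cdot))$ form a uniform line unless $\mathbf b=0$. So views agree with $f$ at unexplained points with probability at most $3\zeta+q^{-m}$.

Now fix a listed $P$. If $Q\ne P(x(u,\cdot))$, the two agree on at most a fraction $2kd/q$ of the offsets. If they are equal, the view reads its bits from the assignment given by $P$ on the grid, with non-bits replaced by 0. Take the words associated with these assignments as the list in (c). The total error is at most
$$3\zeta+q^{-m}+(48/\delta)(2kd/q+\eta)\le\delta.\qquad∎$$

Views can have polylogarithmic length, which is too long to enumerate in polynomial time. We shorten them by the composition of Dinur and Harsha [7].

Fix a field of characteristic 2 with between $\lambda^7$ and $2\lambda^7$ elements, called *keys*. Read the bits of a prompt as the coefficients of a polynomial, whose degree is then less than $\lambda^2$. The *fingerprint* of an entry $(p,a)$ under key $\kappa$ is $(p(\kappa),a)$. Two distinct prompts collide under at most a fraction $\lambda^{-5}$ of the keys.

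Call a family $S=(S_i)_{i\in I}$ of sets of entries *sparse* if each $S_i$ involves at most $\lambda^2$ prompts, and every valid transcript has $\tau_i\in S_i$ for at most $4\alpha|I|$ positions.

**Lemma 4** *There is a constant $\beta>0$ with the following property. Let $\mathcal P$ and $I$ be as in Lemma 2, let replies have $O(\log\lambda)$ bits, and let a nondeterministic circuit of size $s\le n^{O(1)}$ define the valid transcripts. In time $(sn)^{O(1)}$, with an absolute exponent, we can construct:*

- *a set $V$ of sites, where $|V|\ge\lambda^4$ is a power of two, and for each site a set of labels of at most $\sqrt\lambda$ bits;*
- *tests $w$, each with a position $i(w)$ and a key $\kappa(w)$;*
- *a set $\Sigma$ of $\lambda^{O(1)}$ readings, each of which includes a fingerprint;*
- *a list of links $(v,w,\pi)$, where $\pi$ maps the labels of $v$ to $\Sigma$.*

*For a uniform link, $v$ is uniform and so is $(i(w),\kappa(w))$. Moreover:*

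*(a) Each valid $\tau$ gives a label to every site and a reading to every test, consistently with all links. The reading of $w$ includes the fingerprint of $\tau_{i(w)}$ under $\kappa(w)$.*

*(b) Say that a reading matches $S$ at $w$ if it includes the fingerprint under $\kappa(w)$ of a member of $S_{i(w)}$. For a nonnegative function $f$ of sites and their labels, let*
$$Pf(w,\sigma)=\mathbb E_{(v,\pi)\mid w}\sum_{\ell:\,\pi(\ell)=\sigma}f(v,\ell).$$
*Then for every sparse $S$,*
$$\mathbb E_w\sum_{\sigma\text{ matches }S\text{ at }w}Pf(w,\sigma)^2\ \le\ \lambda^{-\beta}\,\mathbb E_v\Big(\sum_\ell f(v,\ell)\Big)^2.\tag{2}$$

**Proof:** Encode a valid transcript by its fingerprints at all pairs of a position and a key. Apply Lemma 3 to this code, with its parameter between $\lambda^2$ and $2\lambda^2$. This is the *outer* system.

Let $h$ be the least power of two that is at least $\lambda^{1/(50c)}$, and let $\delta=1/h$. For each outer window $u$, encode a view $(\psi,y)$ as the word $((\psi(\nu),y))_\nu$. This code has blocks of $O(\log\lambda)$ bits and a circuit of size $\lambda^{O(1)}$. Apply Lemma 3 to it with parameter $h$, to get the *inner* system of $u$. Duplicate windows so that all inner systems have equally many.

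A site consists of an outer point $x$, a bundle $(u_e,\nu_e)_{e\in[h]}$ from the pairs with $x(u,\nu)=x$, and for each $e$ an inner window $u'_e$ of $u_e$ with index $\nu_e$. A label gives each $u'_e$ a view $(\psi'_e,(z,y_e))$, with the same $z$ for all $e$. There is a link for each site, each $e$, and each inner offset $\nu'$. Its test consists of $u_e$ and the inner point of $(u'_e,\nu')$, with the position and key given by $j(u_e)$. It maps the label to the reading $(\psi'_e(\nu'),y_e)$.

The inner windows of a site can be chosen in $\lambda^{O(h)}\le n$ ways. Labels have at most $h^{c+2}\le\sqrt\lambda$ bits and can be recognized by exhaustive search. Uniformity and (a) follow from Lemma 3(a) and (b). Write $\|f\|^2$ for the left side of (2). We prove (2) in three steps.

*Step 1: if $f$ is the indicator of at most one label per site, then $\|f\|^2\le2\sqrt\delta$.* Call $y$ *good* for an outer window with index $(i,\kappa)$ if it is the fingerprint under $\kappa$ of a member of $S_i$. A word of the outer code is good at a fraction at most $4\alpha+\lambda^{-3}\le5\alpha$ of the indices. So by Lemma 3(c), for all outer tables and views,
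$$\Pr[\psi_u(\nu)\text{ agrees with the table and }y_u\text{ is good}]\le\delta^4+240\alpha\delta^{-4}\le2\delta^4.\tag{3}$$

Draw a reading for each test according to $Pf(w,\cdot)$, using any leftover probability arbitrarily. For some outcome, a random link produces the drawn reading, and that reading matches $S$, with probability at least $\|f\|^2$. The drawn readings define an inner table for each $u$. Lemma 3(c) turns it into a list of at most $48/\delta$ outer views of $u$.

Call $e$ *successful* at a labeled site if $y_e$ is good and $(z,y_e)=(\psi(\nu_e),y)$ for a listed view $(\psi,y)$ of $u_e$. Given $u_e$, the window $u'_e$ is uniform, and $\nu'$ is independent of it and its view. Hence $\|f\|^2\le\delta+\Pr[e\text{ is successful}]$.

By Cauchy–Schwarz, the square of this probability is at most the probability that two independent indices $e,e'$ are successful at the same site. They coincide with probability $\delta$. Otherwise $(u_e,\nu_e)$ and $(u_{e'},\nu_{e'})$ are independent given $x$. Success then gives listed views of the two windows that are good and take the same value at these offsets.

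This last event has probability at most $(48/\delta)^2\cdot2\delta^4\le\delta$. To see this, apply (3) with a random listed view at each window, and with the table entry at $x$ read from a random listed view of an independent pair leading to $x$. Thus $\|f\|^2\le\delta+\sqrt{2\delta}\le2\sqrt\delta$.

*Step 2: every real function $H$ on $V$ satisfies*
$$\mathbb E\big[\mathbb E[H\mid w]^2\big]\le(\mathbb EH)^2+2\delta\,\mathbb EH^2.\tag{4}$$
Let $G$ be a mean-zero function of the tests, and let $\bar G(u)$ be its average over the inner points of $u$. Then $\mathbb E[G\mid v]$ is an average of $h$ terms, one for each $e$, each with mean square at most $\mathbb EG^2$. Given $x$, the terms are pairwise independent. Their conditional mean is $\mathbb E[\bar G\mid x]$, because an inner point is uniform even given the inner index. By Lemma 3(a) for the outer system,
$$\mathbb E\big[\mathbb E[G\mid v]^2\big]\le(\delta+\lambda^{-2})\,\mathbb EG^2\le2\delta\,\mathbb EG^2.$$
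Taking adjoints gives (4).

*Step 3: general $f$.* Let $H(v)=\sum_\ell f(v,\ell)$, scaled so that $\mathbb EH^2=1$, and let $M=\delta^{-1/8}$. Write $f=f_1+f_2$, where $f_1$ is the part on the sites with $H\le M$. Then $f_1/M$ is a convex combination of indicators as in Step 1. Since $\|\cdot\|$ is a seminorm, $\|f_1\|^2\le2\delta^{1/4}$. The part of $H$ on the other sites has mean at most $1/M$, so (4) gives $\|f_2\|^2\le\delta^{1/4}+2\delta\le2\delta^{1/4}$. Therefore $\|f\|^2\le8\delta^{1/4}\le\lambda^{-\beta}$ for $\beta=1/(250c)$. ∎

From now on, let $g=\lceil5/\beta\rceil$. A random test means the test of a uniform link. We reduce the error by the method that Dinur and Steurer use for expanding games [8]. We need a version in which each repetition may depend on the earlier ones.

**Lemma 5** *Let $w_1,\ldots,w_g$ be independent random tests, and let $S^l$ be a sparse family determined by $w_1,\ldots,w_{l-1}$. Let $L_1$ and $L_2$ each assign at most $\lambda^2$ tuples of labels to every tuple in $V^g$. Draw a first and a second link at each $w_l$, all independently.*

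*Consider the event that some $(\sigma_1,\ldots,\sigma_g)$, with each $\sigma_l$ matching $S^l$ at $w_l$, is produced both from $L_1$ by the first links and from $L_2$ by the second links. Its probability is at most $1/\lambda$.*

**Proof:** We claim that (2) holds for $g$-tuples, with $P^{\otimes g}$ in place of $P$ and $\lambda^{-\beta g}$ in place of $\lambda^{-\beta}$. Fix the first $g-1$ tests and readings, which fixes $S^g$. Apply $P^{\otimes(g-1)}$ in those coordinates, and use (2) on the resulting function of the last site and label. Then sum over the matching earlier readings and average over the earlier tests. For each last site, what remains is the expression for $g-1$ coordinates, applied to $f$ summed over its last label. The claim follows by induction.

Let $f_1,f_2$ be the indicators of the lists. The probability in question is at most
$$\mathbb E\sum_{\text{matching tuples}}P^{\otimes g}f_1\cdot P^{\otimes g}f_2.$$
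By Cauchy–Schwarz and the claim, this is at most $\lambda^{4-\beta g}\le1/\lambda$. ∎

## 4 Improving on the greedy policy

In this section we prove the two hardness results. The bounds on $|I|$, $|V|$ and the number of links have exponents that do not depend on $B$. In each reduction we can therefore fix $B$ in advance as a power of $n$ that exceeds the number of turns under consideration.

### 4.1 Two-answer queries

We begin with the restricted case, where we can afford to lose constant factors.

**Theorem 2** *There is a constant $c^*>0$ such that $(c^*\ln r)$-GAP-DISAMBIGUATION is PSPACE-complete under deterministic polynomial-time many-one reductions, even when every query has two answers.*

**Proof:** Encode the replies of Lemma 2 as binary words of length $\rho=O(\log\lambda)$ with pairwise distance at least $\rho/4$. Such a code can be chosen greedily. Decode every $\rho$-bit word to a nearest codeword, breaking ties in a fixed way. Call a transcript with $\rho$-bit replies valid if its decoding is valid, and apply Lemma 4 to these transcripts.

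A *check* consists of tests $w_1,\ldots,w_g$, a first and a second link at each, and two indices $o_1\in[|V|^g]$ and $o_2\in[\rho|I|]$. The indices serve to balance the costs. A *mark* is a tuple $(l,s,y,t)$, where $l\in[g]$, $s\in[\rho]$, $y$ lies in the field of keys, and $t$ is a bit. If $\sigma_l$ includes the fingerprint $(y_l,\xi_l)$, then the marks of $\vec\sigma\in\Sigma^g$ are the tuples $(l,s,y_l,\xi_{l,s})$.

We need two set families. Let $\mathcal Z$ be a family of subsets of $\Sigma^g$ that realizes every membership pattern on every set of at most $16\lambda$ tuples. Such a universal family can be built in time $2^{O(\lambda)}$ [20].

Let $\mathcal Y$ consist of the following sets of marks. For each $j\ge0$ with $n_j=16\lambda(15/16)^j\ge1$, choose an index $s$, a hash function, and at most $n_j$ buckets. The hash function comes from a pairwise independent family of size $\lambda^{O(1)}$ that maps marks to between $256g\lambda$ and $512g\lambda$ buckets. Take the marks with index $s$ in the chosen buckets, and form the union over $j$. A member of $\mathcal Y$ is described by $\sum_jO(\log\lambda+(j+1)n_j)=O(\lambda)$ bits.

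The ground set consists of the triples of a check, a set $Y\in\mathcal Y$, and a set $Z\in\mathcal Z$. We define two kinds of subsets.

- $M(i,s,o_1,p,t)$ contains a triple if its check has index $o_1$ and, for some $l$, we have $i(w_l)=i$ and $(l,s,p(\kappa(w_l)),t)\in Y$.
- $L_1(\vec v,\vec\ell,o_2)$ contains a triple if its check has index $o_2$, its first links have sites $\vec v$, and they map the labels $\vec\ell$ to a tuple that lies in $Z$ and has no mark in $Y$. The set $L_2(\vec v,\vec\ell,o_2)$ is defined likewise, with the second links and the complement of $Z$.

The moves are all pairs $(M(i,s,o,p,0),M(i,s,o',p,1))$, and each $L$-set on its own. The game has polynomial size. Let $N_0=4\rho|I||V|^g$.

Suppose $\Phi$ is true. The player builds a transcript row by row, choosing prompts by Lemma 2(a). For each position $i$ and each $s$, it repeatedly makes the move with the first $o$ not yet obtained for bit 0 and the first $o'$ not yet obtained for bit 1. Within $2|V|^g$ turns, one bit has been obtained for all indices. This becomes bit $s$ of the reply.

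The transcript is valid, and the player next takes all $L$-sets with the labels from Lemma 4(a). This makes at most $N_0$ turns. In any triple, both sets of links produce the same $\vec\sigma$. If it has a mark in $Y$, an $M$-set covers the triple. Otherwise one of the two $L$-sets does.

Now suppose $\Phi$ is false, and allow $\lambda N_0$ turns. The opponent selects according to bit $s$ of the codeword of $a(p)$ from Lemma 2(b). Afterwards, draw a check as in Lemma 5, with uniform $o_1,o_2$. We look for a check with three properties.

1. At most $16g\rho\lambda$ pairs consist of an $l$ and an obtained set $M(i(w_l),\cdot,o_1,\cdot,\cdot)$, and at most $16\lambda$ obtained $L$-sets have the check's corresponding sites and index. The expected numbers are at most $4g\rho\lambda$ and $4\lambda$, so this holds with probability at least $1/2$.
2. For each $l$, the prompts in those $M$-sets have distinct values at $\kappa(w_l)$. The probability that property 1 holds and this fails is at most $g\lambda^4\lambda^{-5}$.
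3. Let $S_i$ contain the entries $(p,\xi)$ such that some $M(i,\cdot,o_1,p,\cdot)$ was obtained and $\xi$ decodes to $a(p)$. If there are more than $\lambda^2$ such prompts, let $S_i$ be empty instead. Call $\vec\sigma$ *common* if both an obtained $L_1$-set and an obtained $L_2$-set produce it in the check. We require that every common tuple fail to match $S$ at some $w_l$.

For fixed $o_1,o_2$, the family $S$ is sparse. Apply Lemma 5, treating lists longer than $\lambda^2$ as empty. It shows that property 1 holds and property 3 fails with probability at most $1/\lambda$. So some check has all three properties. Fix it.

Let $D$ be the set of marks $(l,s,p(\kappa(w_l)),t)$ arising from the $M$-sets in property 1. For each common tuple, fix an $l$ at which it does not match. At least $\rho/8$ of its marks at this $l$ lie outside $D$. Indeed, at most one relevant prompt $p$ has value $y_l$. If there is one, $\xi_l$ does not decode to $a(p)$, so it differs from that codeword in at least $\rho/8$ bits.

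Choose $s$ and a hash function at random. Say that a common tuple is *served* if the bucket of its mark at $(l,s)$ contains no mark of $D$ with index $s$. This has probability at least $1/8-16g\lambda/(256g\lambda)=1/16$. Hence we can repeatedly serve a sixteenth of the remaining common tuples, choosing their buckets each time. This gives a $Y\in\mathcal Y$ that avoids $D$ and contains a mark of every common tuple.

Choose $Z\in\mathcal Z$ to contain the tuples produced only by $L_2$-sets, and none of those produced only by $L_1$-sets. The resulting triple is uncovered, so the value exceeds $\lambda N_0$.

Apply the second conversion of Lemma 1, and let $N=3N_0$. Then $\mathrm{OPT}\le N$ if $\Phi$ is true, and $\mathrm{OPT}>\lambda N/3$ otherwise. Since $\ln r=O(\lambda)$, the theorem follows. ∎

### 4.2 General queries

To reach the exact constant, the player must waste almost nothing when $\Phi$ is true, although it does not know the opponent's future choices. We use a tree-shaped analogue of Feige's partition systems [10], and construct it by the splitting method of [20].

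**Lemma 6** *For every $\epsilon>0$ there is a $K$ with the following property. Given a sufficiently large $m$ and an alphabet of size $m^{O(1)}$, we can construct in time $2^{O(m)}$ a set $U$ with $|U|\le e^{(1+\epsilon)m/K}$, and a subset $U_x$ for each string $x$ of length $1,\ldots,K$, such that:*

*(a) the sets of the $K$ prefixes of any string of length $K$ cover $U$;*

*(b) if $X$ has at most $m$ strings and contains no chain of $g+2$ strings in the prefix order, then the sets $U_x$ with $x\in X$ do not cover $U$.*

**Proof:** Each element of $U$ will assign a bit to every string, with bit 1 on all strings of length $K$. It belongs to $U_x$ if $x$ has bit 1 and all its proper prefixes have bit 0. This gives (a).

Let $K=J^2$ for a large constant $J$. First consider a random assignment, in which strings of length $k$ independently get bit 1 with probability $1/(K-k+1)$. It meets the condition for each $U_x$ with probability $1/K$. For $X$ as in (b), we claim
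$$\Pr[\text{the assignment avoids all }U_x,\ x\in X]\ge e^{-(1+\epsilon/2)m/K}.\tag{5}$$

Form one event for each member of $X$ of length at most $K-J$, and order these events by length. Group the longer members by their prefix of length $K-J$, form the union of the events in each group, and put these unions last. The probabilities of all the events sum to at most $m/K$, and each is at most $J/K=1/J$.

Each event $E$ says that a path $\Pi$ of strings of length at most $K-J$ is all zero, and that a further event $H$ occurs. The bits that determine $H$ appear in no earlier event. Let $\Pi'=\Pi-X$, and let $A$ be the event that no earlier event occurs. The bits of $\Pi'$ are only ever required to be zero, so setting them to zero cannot make $A$ more likely. Thus
$$\Pr[E\cap A]\le\Pr[H]\,\Pr[\Pi'\text{ is zero}]\,\Pr[A].$$
The path $\Pi$ contains at most $g+1$ members of $X$, each of which is zero with probability at least $J/(J+1)$. So $\Pr[E\mid A]\le(1+1/J)^{g+1}\Pr[E]$. Multiplying the conditional probabilities of avoidance proves (5) for large $J$.

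It remains to choose a small set of assignments. Call a string *heavy* if it is a prefix of more than $\sqrt m$ members of $X$. There are at most $K\sqrt m$ heavy strings. Fix their bits so that (5) still holds conditionally. The other strings form disjoint subtrees, each with at most $\sqrt m$ members of $X$. In lexicographic order, these subtrees can be divided into at most $\sqrt m+1$ intervals, each with at most $2\sqrt m$ members.

Avoiding $X$ is now a conjunction of independent *conditions*, one per interval. A condition forbids at most $2\sqrt m$ patterns of at most $K$ bits each. There are only $m^{O(\sqrt m)}$ possible conditions.

For each integer $0\le s\le m$, build a set $A_s$ of at most $m2^s$ assignments that meets every condition of probability at least $2^{-s}$. To do so, repeatedly use conditional expectations to find an assignment that meets a fraction $2^{-s}$ of the remaining such conditions.

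Now enumerate all candidates for the heavy strings and their bits, all divisions into intervals, and all choices of an integer $s$ per interval with sum at most $(1+\epsilon/2)(m/K)\log_2e+\sqrt m+1$. For each, put into $U$ every assignment obtained by copying the bits of each interval from a member of its $A_s$. By (5), one of these avoids $X$. Their number is at most $m^{O(\sqrt m)}e^{(1+\epsilon/2)m/K}\le e^{(1+\epsilon)m/K}$. ∎

We can now prove the main result.

**Theorem 3** *For every $\epsilon\in(0,1)$, $((1-\epsilon)\ln r)$-GAP-DISAMBIGUATION is PSPACE-complete under deterministic polynomial-time many-one reductions.*

**Proof:** It suffices to obtain the factor $(1-4\epsilon)\ln r$ for small $\epsilon$. Apply Lemmas 2 and 4 to $\Phi$, and take $K$ from Lemma 6. The intended strategy builds $K$ transcripts, one in each *phase*. Each phase carries the labels of all earlier transcripts.

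A *location* is a triple $(k,i,\vec v)\in[K]\times I\times V^K$. Let $Z=K|I||V|^K$ be the number of locations. A *check* consists of:

- tests $w_1,\ldots,w_K$;
- for each $l<k$, a link at $w_l$, whose site we call $v_{k,l}$;
- for each $l\ge k$, a site $v_{k,l}$;
- a replica index in $[\lambda^2]$.

Its $k$th location is $(k,i(w_k),(v_{k,1},\ldots,v_{k,K}))$. In a random check the tests are independent, and the remaining choices are uniform and independent given the tests. The $k$th location is then uniform among the locations of phase $k$.

Choose $m=\Theta(\lambda)$ so that $e^{\epsilon m/K}$ is at least twice the number of checks. Take $U$ from Lemma 6, with the pairs of a reading and a fingerprint as the alphabet. The ground set consists of the pairs of a check and an element of $U$. Hence
$$\ln r\le(1+2\epsilon)m/K.\tag{6}$$

A *piece* consists of a location $(k,i,\vec v)$, labels for $v_1,\ldots,v_{k-1}$, and an entry $(p,a)$. In a check $\chi$ that has this location, the links map the labels to readings $\sigma_1,\ldots,\sigma_{k-1}$. Let $y_l$ be the fingerprint in $\sigma_l$ for $l<k$, and let $y_k$ be the fingerprint of $(p,a)$ under $\kappa(w_k)$. With a fixed dummy reading $\sigma_0$, the piece *names* the string
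$$x=((\sigma_0,y_1),(\sigma_1,y_2),\ldots,(\sigma_{k-1},y_k)).$$
As a subset of the ground set, the piece is the union of $\{\chi\}\times U_x$ over these checks.

There are two kinds of moves.

- A *regular move* specifies a phase $k$, a row $t$, a prompt $p$, and a bundle of length $\lambda^4$ from $V^K$. For each reply $a$, it lists one piece with entry $(p,a)$, at a location $(k,(t,c_a),\vec v_a)$ with $\vec v_a$ in the bundle. All such lists are allowed.
- A *patch* specifies a location and a replica index. It has a single set, which contains $\{\chi\}\times U$ for every check $\chi$ with this location and index.

Given the phase, row, prompt and bundle, there are at most $(C\lambda^42^{K\sqrt\lambda})^{\sqrt\lambda}=2^{O(\lambda)}$ regular moves. So the game can be built in polynomial time. Let $N=\lfloor(1+\epsilon)Z\rfloor$.

Suppose $\Phi$ is true. In phase $k$, the player builds a transcript by Lemma 2(a). For $v_l$ with $l<k$, it always uses the label that Lemma 4(a) gives for the $l$th transcript.

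It fills row $t$ as follows. It first allots a different column $c_a$ to each reply $a$. A column $c$ is *finished* once pieces have been obtained at all but at most a fraction $\lambda^{-3}$ of the locations $(k,(t,c),\vec v)$. When a column is finished, its reply is allotted a fresh column. The row ends when no fresh column is available. The reply entered in each column is the one to which it was allotted.

While the row lasts, a random bundle misses all vacant locations of a given current column with probability at most $1/\lambda$. There are at most $\sqrt\lambda$ replies, so some bundle reaches a vacant location in every current column. The player thus has a move that fills a vacant location whichever piece the opponent selects. Consequently, all phases together take at most $Z$ regular moves.

Each row ends with fewer than $\sqrt\lambda$ unfinished columns out of $C\ge\lambda^4$. So at most $2\lambda^{-3}Z$ locations remain vacant. Patching them in all replicas takes at most $2Z/\lambda\le\epsilon Z$ turns. Every unpatched check has a piece at each of its $K$ locations. By Lemma 4(a), these name the $K$ prefixes of a single string. By Lemma 6(a), everything is covered within $N$ turns.

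Now suppose $\Phi$ is false, and allow at most $(1-\epsilon)mZ/K$ turns. In a regular move with prompt $p$, the opponent selects the piece for the reply $a(p)$ from Lemma 2(b). Afterwards, draw a random check. The expected number of obtained pieces at its locations is at most $(1-\epsilon)m$. So there are at most $m$ of them with probability at least $\epsilon$. The check is patched with probability at most $m/\lambda^2$.

We next bound the probability of a long chain. Ignore all pieces at locations that hold more than $m$ pieces; this does not affect the checks just counted. Fix phases $j_1<\cdots<j_g<k'<k''$, and let $J=\{j_1,\ldots,j_g\}$. Suppose pieces in these phases name a chain. Then the last two produce the same readings $\sigma_j$ for all $j\in J$. Moreover, each such $\sigma_j$ includes the fingerprint of the entry of the piece in phase $j$.

To apply Lemma 5, fix the tests $w_l$ with $l\notin J$, the links at those tests, and all sites $v_{k,l}$ with $l\ge k$. For $l\in J$ and each later phase $k\notin\{k',k''\}$, draw in advance a link for every possible value of $w_l$, and fix these choices too. What remains random is the tests $w_l$ for $l\in J$, and their links for phases $k'$ and $k''$.

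For $j\in J$, the site tuple $\vec v$ of the $j$th location is now determined by the tests $w_l$ with $l\in J$ and $l<j$. Let $S^j_i$ be the set of entries of the pieces at $(j,i,\vec v)$. These entries are genuine and number at most $m\le\lambda^2$, so $S^j$ is sparse. The locations of phases $k'$ and $k''$ vary only in their sites indexed by $J$. Their pieces therefore give two fixed assignments of at most $\lambda^2$ label tuples to each member of $V^g$. By Lemma 5, the chain occurs with probability at most $1/\lambda$.

There are at most $2^K$ choices of phases, and $\epsilon-m/\lambda^2-2^K/\lambda>0$. So some unpatched check has at most $m$ pieces, and their strings contain no chain of $g+2$. By Lemma 6(b), this check has an uncovered element.

Apply the first conversion of Lemma 1. If $\Phi$ is true, then $\mathrm{OPT}\le N$. If it is false, then by (6),
$$\mathrm{OPT}>(1-\epsilon)\frac{mZ}{K}\ge\frac{1-\epsilon}{(1+\epsilon)(1+2\epsilon)}\,N\ln r\ge(1-4\epsilon)N\ln r.\qquad∎$$

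This answers the question raised by the example in Section 2.1.

**Corollary 1** *Unless PSPACE equals the polynomial hierarchy, no policy that computes each query in polynomial time, even with an oracle from that hierarchy, always identifies the state within $(1-\epsilon)\ln r\cdot\mathrm{OPT}$ queries on all instances with large $r$.*

**Proof:** Take the instances of Theorem 3 for $\epsilon/2$, and an integer $t$ between $(1-\epsilon)N\ln r$ and $(1-\epsilon/2)N\ln r$. The formula is true exactly when the policy identifies the state within $t$ queries on every answer sequence. This statement can be decided in the polynomial hierarchy. ∎

## 5 Conclusion and future research

We determined how far the PSPACE-hardness of state disambiguation extends when the state must always be identified. The gap problem is PSPACE-complete at factor $(1-\epsilon)\ln r$, and is in coNP at factor $1+\ln r$. With two-answer queries, the threshold is still $\Theta(\log r)$. Unless PSPACE collapses to the polynomial hierarchy, a satisfiability solver therefore cannot improve the leading term of the greedy guarantee.

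Our gap is in the number of queries. The reductions show that a policy with too few queries sometimes fails, but the probability of failure may be exponentially small. Questions that we have not addressed include: 1) finding the threshold when a constant probability of failure is allowed, 2) finding it for the expected number of queries, and 3) determining the exact constant for two-answer queries.
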